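# Flat Seeking Posteriors Learn Every Small Circuit, While Wide Bayesian Posteriors Are Shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness-aware posterior of a Bayesian neural network replaces the training loss by its maximum over a ball in weight space. It beats the standard posterior in experiments, but its theory uses the maximum only as an upper bound on a Gaussian average, and so gives no reason to prefer it. In this paper, we separate the two posteriors for ReLU residual networks with Gaussian priors. We first prove that the sharpness-aware posterior learns every polynomial-size circuit from polynomially many samples, a number that does not depend on the width. We then prove that the standard posterior of an overparameterized network collapses. Across nominal depths, temperatures and stable prior scalings, its samples are uniformly close to networks of logarithmic depth. Gaussian variational inference, local entropy and random weight perturbation collapse as well. These theorems are unconditional. Unless $\mathsf P$ is contained in nonuniform $\mathsf{NC}^2$, they give a superpolynomial gap in sample complexity, and we show that such a gap cannot be proved without a new circuit lower bound.

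## 1 Introduction

Bayesian neural networks (BNNs) predict by averaging networks drawn from a posterior. Nguyen et al. [1] proposed to build sharpness-aware minimization (SAM) [2] into this posterior, by weighting each network according to the worst training loss in a ball around it. They reported gains in accuracy, likelihood and calibration for a range of BNNs.

It is not clear why there should be any gain. A Bayesian posterior already favors wide regions of low loss, because they have large volume. The bounds in [1, 2] apply PAC-Bayes to a Gaussian average of the loss and then bound the average by the maximum. As observed in [3], this route cannot explain why the maximum should be better than the average. The bounds also require more samples than parameters. The basic question therefore remains: *can the sharpness-aware posterior learn something that no tuning of the standard posterior can?*

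Our answer is that it can learn deep computations in networks that are much wider than the sample size. A residual network can multiply one coordinate by a large factor at very little cost under the prior, by spreading the multiplication over all its layers. It can therefore store the training set in a lookup table with tiny weights and then amplify the answer. We show that this solution has more prior mass than all networks of large effective depth together. Random perturbations do not disturb the table, since they spread over the whole width. A worst-case perturbation can aim at the amplified coordinate and destroy it.

Our contributions are as follows:

- We prove that the sharpness-aware posterior learns every small circuit, under every input distribution, from a number of samples that is polynomial in the depth and independent of the width (Theorem 3.1).
- We prove that the standard posterior has logarithmic effective depth as long as the sample size is at most $m/(d+L)$, where $m$ is the width, $d$ the input dimension and $L$ the depth (Theorem 3.2). In this range it can only learn targets that have shallow circuits (Theorem 3.3).
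- We deduce what is, to our knowledge, the first superpolynomial separation between the two posteriors (Corollary 3.4). It assumes $\mathsf P\not\subseteq\mathsf{NC}^2$, and an assumption of this kind is necessary (Proposition 3.5).
- We show that the separation persists under variational inference, and that average-case flatness does not close it (Theorem 3.6).

## 2 Related Work

### 2.1 Bayesian Neural Networks

**Generalization of posterior samples:** Random interpolating networks learn narrow teachers [4, 5], with sample bounds that grow linearly in the width of the student. Width can also provably hurt posterior sampling in matrix factorization [6]. The closest positive result is by Vaintrob and Hänni [7]. At fixed depth, they show that mean-field BNNs learn the targets of polynomial-size networks even at infinite width, with polynomial exponents that grow with the depth. Our exponents do not depend on the depth, and our lower bound indicates that the standard posterior of a residual network cannot achieve this. Like [7], we compress a network by low-rank truncation and neuron sampling.

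**Effective depth:** Veit et al. [8] observed that trained residual networks rely on short paths. Norm constraints are known to force low-rank bottlenecks in deep networks [9, 10], while Jacot [11] relates a specially weighted parameter norm to circuit size. Parkinson et al. [12] prove sample lower bounds by showing that memorizing is cheaper than learning. We use the same comparison, with prior mass in place of norm. A norm argument does not suffice for us, since under the usual prior the product of the layerwise Lipschitz bounds is already $e^{\Theta(\sqrt L)}$. Picard iteration, which we use to flatten the network, is a familiar tool for parallelizing sequential updates [13].

### 2.2 Flat Minima

The link between flatness and simplicity goes back to [14]. SAM has been derived as a relaxation of the Bayes objective [15], and local entropy gives another way to bias sampling toward flat regions [16, 17]. Advantages of SAM over gradient descent have been proved for diagonal linear networks [3] and for two-layer convolutional networks [18]. On the other hand, flatness alone need not imply generalization [19].

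The closest antecedent of our upper bound is the all-layer margin of Wei and Ma [20]. We borrow their idea of absorbing the approximation error of each layer into a perturbation of that layer. Their bounds involve the width, either explicitly or through entrywise norms, so they grow with the width on posterior samples.

## 3 Proposed Framework

Section 3.1 fixes the model. Section 3.2 compares the two posteriors, and Section 3.3 treats variational inference and average-case flatness. All proofs are in Appendix A.

### 3.1 Problem Setting and Motivation

Inputs $x\in\{0,1\}^d$, $d\ge2$, follow a distribution $\mu$ and carry the labels $y(x)=2g(x)-1$ of a Boolean target $g$. The training set $\mathcal S$ consists of $n$ labeled inputs $x_1,\dots,x_n$. A residual network of width $m$ and depth $L\ge1$ has weights $\theta=(W_0,\dots,W_{L+1})$ and computes

$$
u_0=(1,x),\qquad h_\ell=\sum_{j=0}^{\ell}W_ju_j\in\mathbb R^m,\qquad u_{\ell+1}=(h_\ell)_+\quad(0\le\ell\le L),\qquad f_\theta(x)=W_{L+1}u_{L+1}.
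$$

Thus $h_\ell=h_{\ell-1}+W_\ell(h_{\ell-1})_+$ for $1\le\ell\le L$. We write $\|\theta\|$ for the Euclidean norm of all the weights.

Under the prior $\mathbb P$, with density $p$, the entries of $W_\ell$ are independent $\mathcal N(0,\sigma_\ell^2/m)$. Here $\sigma_0=\sigma_{\rm in}$, $\sigma_1=\dots=\sigma_L=\sigma$ and $\sigma_{L+1}=\sigma_{\rm out}$. The largest and smallest of these scales are $\sigma_{\max}$ and $\sigma_{\min}$. We put $\tau=\sigma\sqrt L$ and call the prior *stable* if $\tau\le1$. This covers both the $1/\sqrt L$ scaling of residual branches [21] and the $1/L$ scaling.

With the cross-entropy loss $\psi(t)=\log(1+e^{-t})$, define

$$
\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\psi\big(y(x_i)f_\theta(x_i)\big),\qquad 
\mathcal L^\rho_{\mathcal S}(\theta)=\max_{\|\theta'-\theta\|\le\rho}\mathcal L_{\mathcal S}(\theta').
$$

The sharpness-aware posterior $\mathbb Q^{SA}_{\mathcal S}$ of [1] has density proportional to $\exp\{-\lambda\mathcal L^\rho_{\mathcal S}(\theta)\}p(\theta)$. It minimizes

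$$
\lambda\,\mathbb E_{\theta\sim\mathbb Q}\mathcal L^\rho_{\mathcal S}(\theta)+KL(\mathbb Q,\mathbb P).\tag{1}
$$

The standard posterior $\mathbb Q_{\mathcal S}$ is the case $\rho=0$. Exact Bayes is $\lambda=n$, and other values of $\lambda$ give tempered posteriors.

We score a distribution $\mathbb Q$ by the probability that its model average assigns to the correct label:

$$
\bar p_{\mathbb Q}(x)=\mathbb E_{\theta\sim\mathbb Q}\frac1{1+e^{-y(x)f_\theta(x)}},\qquad \operatorname{err}(\mathbb Q)=1-\mathbb E_{x\sim\mu}\,\bar p_{\mathbb Q}(x).
$$

The ensemble and a single draw both misclassify with probability at most $2\operatorname{err}(\mathbb Q)$. The negative log-likelihood of the ensemble is at least $-\log(1-\operatorname{err}(\mathbb Q))$.

A *$(B,L)$-circuit* has at most $B$ gates and depth at most $L$. Each gate outputs $\mathbf 1\{\langle a,v\rangle\ge1\}$, where $v$ lists the constant $1$, the inputs and the earlier gates, and $a$ is an integer vector with $\|a\|_1\le B$. AND, OR, NOT and majority are such gates. A *Boolean circuit* uses only AND, OR and NOT gates of fan-in at most two.

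Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences. The size parameters $B$ and $M$ are assumed to exceed an absolute constant.

### 3.2 Our Theory Development

We begin with the guarantee for the sharpness-aware posterior.

**Theorem 3.1.** *Let $g$ have a $(B,L)$-circuit, and suppose that $d$, $L$ and $\sigma_{\max}/\sigma_{\min}$ are at most $B$. Choose*

$$
\max\{B^{-1},\,B^{26}\sigma_{\max}\}\le\rho\le e^B,\qquad \lambda=n^3F,\quad\text{where } F=mB^{18}\rho^2/\sigma_{\min}^2 .
$$

*Then for every width $m\ge B^C$, every sample size $B^C\le n\le e^B$ and every $\mu$,*

$$
\mathbb E_{\mathcal S\sim\mu^n}\operatorname{err}(\mathbb Q^{SA}_{\mathcal S})\le 1/B .
$$

Neither the sample size nor the radius depends on the width. A draw from the prior has norm of order at least $\tau\sqrt m$, so the radius is a vanishing fraction of that norm. The theorem covers the feature-learning prior $\sigma_{\rm in}=\sigma_{\rm out}=1$, $\sigma=L^{-1/2}$. With a narrower prior, it allows a radius as small as $1/B$. We have not optimized the exponents.

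To describe the standard posterior, we run all residual blocks in parallel for $K$ rounds. Put $h^{(-1)}_\ell=0$ and

$$
h^{(k)}_\ell=h_0+\sum_{j=1}^{\ell}W_j\big(h^{(k-1)}_{j-1}\big)_+\quad(k\ge0),\qquad f^{(K)}_\theta(x)=W_{L+1}\big(h_L^{(K)}\big)_+ .
$$

The function $f^{(K)}_\theta$ is a ReLU network with $K+1$ hidden layers. By induction $h_\ell^{(k)}=h_\ell$ for $k\ge\ell$, so $f^{(K)}_\theta=f_\theta$ for $K\ge L$.

We call a configuration *$M$-admissible* if the prior is stable and

$$
m,L\le M,\qquad \sigma_{\rm in},\sigma,\sigma_{\rm out}\in[1/M,M],\qquad 0\le\lambda\le e^M,\qquad n(d+L)\le m .
$$

The last condition expresses overparameterization. The others allow kernel and mean-field scalings, as well as extremely cold posteriors.

**Theorem 3.2.** *Consider any $M$-admissible configuration, any target and any training set. With probability at least $1-M^{-m}$ over $\theta\sim\mathbb Q_{\mathcal S}$, all weights have magnitude at most $M^C$, and*

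$$
\max_{x\in\{0,1\}^d}\big|f_\theta(x)-f^{(K)}_\theta(x)\big|\le2^{-K/2}\qquad\text{for all }K\ge C\log M .
$$

So the posterior uses only $O(\log M)$ sequential steps, even when $L$ is a power of $M$. This limits what it can learn.

**Theorem 3.3.** *Suppose that $g$ has no Boolean circuit of size $M^C$ and depth $C\log^2M$, and let $\delta=1/M$. There is a distribution $\mu$, depending only on $g$ and $M$, such that for every $M$-admissible configuration and every training set,*

$$
\operatorname{err}(\mathbb Q_{\mathcal S})\ge\tfrac12-\delta\qquad\text{and}\qquad \mu\big\{x:\bar p_{\mathbb Q_{\mathcal S}}(x)\ge\tfrac12+\delta\big\}\le\tfrac12+\delta .
$$

The hyperparameters and even the training set may be chosen with full knowledge of $g$ and $\mu$. We now combine the theorems. Recall that nonuniform $\mathsf{NC}^2$ consists of the families with Boolean circuits of polynomial size and depth $O(\log^2d)$.

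**Corollary 3.4.** *Let $(g_d)$ have polynomial-size circuits and lie outside nonuniform $\mathsf{NC}^2$. There is a constant $c$ for which the following hold.*

1. *For every large $d$, take $\sigma_{\rm in}=\sigma_{\rm out}=1$, $\sigma=L^{-1/2}$ and suitable values of $L,\rho,n,\lambda/m$, each at most $d^c$. Then $\mathbb Q^{SA}_{\mathcal S}$ has expected error at most $1/d$, for every $\mu$ and every width $m\ge d^c$.*
2. *For every $k\ge1$ there are infinitely many $d$, each with a distribution $\mu_d$, such that $\mathbb Q_{\mathcal S}$ has error at least $1/2-d^{-k}$ in every $d^k$-admissible configuration.*

*In particular, with the same network, prior and temperature, the standard posterior needs more than $m/(d+L)$ samples where the sharpness-aware posterior needs $d^c$. This holds for widths of arbitrarily high polynomial degree.*

Unless $\mathsf P$ is contained in nonuniform $\mathsf{NC}^2$, the circuit value problem is such a family. If a polynomial-size family requires depth $d^{\alpha}$, we can take $M=\exp(d^{\alpha/3})$ in Theorem 3.3, and the gap becomes exponential in a power of $d$.

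The next result shows that the dependence on the width is right and that a hardness assumption cannot be avoided.

**Proposition 3.5.** *Let $g$ have a $(B,L)$-circuit, with $d,L\le B$.*

1. *For $m$, the prior and $F$ as in Theorem 3.1, and $\lambda=BF$, we have $\mathbb E\operatorname{err}(\mathbb Q_{\mathcal S})\le1/B+\sqrt{F/(2n)}$ for every $n$.*
2. *Let all prior scales equal $\sigma=B^{-CL}$ and let $\lambda=n^3mB^{18}/\sigma^2$. If $m\ge B^{CL}$ and $B^{CL}\le n\le e^B$, then $\mathbb E\operatorname{err}(\mathbb Q_{\mathcal S})\le1/B$.*

By the first part, the sample complexity of the best-tempered standard posterior in Corollary 3.4 is $m$, up to fixed powers of $d$. By the second part, a tuned standard posterior learns constant-depth threshold circuits from polynomially many samples at every large width. An unconditional version of the corollary would therefore separate $\mathsf P/\mathrm{poly}$ from nonuniform $\mathsf{TC}^0$, which is open.

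### 3.3 The Variational Approach and Average-Case Flatness

Call $\mathbb Q$ a *variational solution* of (1) if its objective is no larger than that of every translate of $\mathbb P$. Minimizers over mean-field or full-covariance Gaussians are examples.

We also consider two posteriors that seek flatness on average. Let $\xi$ be a centered Gaussian perturbation with independent entries, whose variance is constant within each layer and at most the prior variance. Its norm may be comparable to that of the weights, and hence far larger than $\rho$. Define

$$
q^{\rm avg}(\theta)\propto e^{-\lambda\mathbb E_\xi\mathcal L_{\mathcal S}(\theta+\xi)}\,p(\theta),\qquad 
q^{\rm ent}(\theta)\propto\mathbb E_\xi\big[e^{-\lambda\mathcal L_{\mathcal S}(\theta+\xi)}\big]\,p(\theta).
$$

The first uses a Gaussian average of the loss, as in the proofs of [1, 2]. The second uses local entropy [16, 17].

**Theorem 3.6.**

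1. *Theorem 3.1 holds for every variational solution of (1).*
2. *Consider $M$-admissible configurations with $\lambda\le M$ and $m\ge C(ndL)^3\log M$. Replace $\mathbb Q_{\mathcal S}$ by $q^{\rm avg}$, by $q^{\rm ent}$, or by a variational solution of (1) with $\rho=0$. Then Theorem 3.2 holds with probability at least $0.999$, and Theorem 3.3 holds with $\delta=0.01$.*

On the targets of Corollary 3.4, all three alternatives thus need a number of samples that grows polynomially with the width. The maximum in the sharpness-aware posterior achieves something that these averages do not.

## 4 Conclusion

We have shown that worst-case flatness gives a wide Bayesian residual network a sample complexity polynomial in circuit size. Without it, the posterior is confined to logarithmic effective depth until the sample size is comparable to the width, up to a factor $d+L$.

The results are statistical, and we do not claim that these posteriors can be sampled efficiently. The positive result assumes noiseless labels and a cold posterior, with $\lambda$ proportional to the width. The negative result assumes a stable Gaussian prior and one weight matrix per block. Label noise and other architectures remain open.

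## A Theoretical Development

We write $|\theta|_{\rm op}=\max_\ell\|W_\ell\|_{\rm op}$ and use the following standard facts. The Gaussian ones can be found in [22, 23].

- **(F1)** Let $G$ have independent centered Gaussian coordinates of variance at most $v$. A $1$-Lipschitz function of $G$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2v)}$. The same bound holds for the probability that $G$ is at distance more than $r$ from a set of probability at least $1/2$.
- **(F2)** A matrix with at most $m$ rows and columns and independent $\mathcal N(0,s^2/m)$ entries has expected operator norm at most $2s$.
- **(F3)** If $w\sim\mathcal N(0,vI)$ and $\mathcal K=-\mathcal K$, then $\Pr(w\in a+\mathcal K)\ge e^{-\|a\|^2/(2v)}\Pr(w\in\mathcal K)$.
- **(F4)** By data processing, $\mathbb Q(\mathcal A)\le(KL(\mathbb Q,\mathbb P)+1)/\log(1/\mathbb P(\mathcal A))$ for every event $\mathcal A$.

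### A.1 Proofs for the Sharpness-Aware Posterior

We first build a flat network that computes the target.

**Lemma A.1.** *Let $g$ have a $(B,L)$-circuit, with $d,L\le B$, $\rho\ge1/B$ and $m\ge B^3$. There is $\theta^*$ with $\|\theta^*\|\le B^9\rho$ such that $y(x)f_{\theta^*+E}(x)\ge B^2$ for all $x$ and all $E$ with $|E|_{\rm op}\le2\rho$.*

*Proof.* List the constant $1$, the inputs and the gates as $w\le3B$ wires. Start from $v_0=(1,x,0,\dots,0)$ and update all wires simultaneously, copying the constant and the inputs. Then $v_{\ell+1}=H(Jv_\ell)$, where $H(t)=\mathbf 1\{t\ge1\}$ and $J$ is an integer matrix whose rows have $\ell_1$-norm at most $B$. The output wire of $v_{L+1}$ equals $g(x)$. For integers $t$ we have $H(t)=(3t-1)_+-(3t-2)_+$.

Put $\Lambda=B^6\rho$. Give each layer $0\le\ell\le L$ its own block of $2w$ coordinates, and let $W^*_\ell u_\ell$ write into this block the vector

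$$
\Lambda\big(3Jr_\ell-r_\ell^{\rm one}\mathbf 1,\;3Jr_\ell-2r_\ell^{\rm one}\mathbf 1\big).
$$

Here $r_0=v_0$, and for $\ell\ge1$ the vector $r_\ell$ is the first half of block $\ell-1$ of $u_\ell$ minus its second half. Superscripts select the constant wire or the output wire. The readout is $\Lambda(2r^{\rm out}_{L+1}-r^{\rm one}_{L+1})$. There are at most $7B^2$ nonzero rows, each of norm at most $7B\Lambda$, so $\|\theta^*\|\le B^9\rho$.

For the perturbed network we prove by induction that

$$
\|u_\ell\|\le B^2\Lambda^\ell,\qquad\|\Lambda^{-\ell}r_\ell-v_\ell\|_\infty\le2\ell B^{-3}.
$$

Both hold at $\ell=0$. Suppose they hold up to $\ell\le L$. Then $\|W_j^*u_j\|\le4B\sqrt{2w}\,\Lambda^{j+1}\le B^2\Lambda^{j+1}/4$ for $j\le\ell$, and

$$
\Big\|\sum_{j\le\ell}E_ju_j\Big\|\le4\rho B^2\Lambda^\ell\le B^{-3}\Lambda^{\ell+1}.
$$

Summing gives the first claim at $\ell+1$.

Now fix a wire, and let $t$ be its entry in $Jv_\ell$. Its two coordinates in block $\ell$ of $\Lambda^{-\ell-1}h_\ell$ are within $(3B+2)2\ell B^{-3}+B^{-3}<1$ of $3t-1$ and $3t-2$. If $t\le0$, both are negative and the decoded value is $0$. If $t\ge1$, both are positive and their difference is within $2B^{-3}$ of $\Lambda^{-\ell}r_\ell^{\rm one}$. This proves the second claim.

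Finally, $y(x)f_{\theta^*+E}(x)\ge\Lambda^{L+2}(1-6(L+1)B^{-3})-2\rho B^2\Lambda^{L+1}\ge B^2$. ∎

Posterior samples will lie in the set

$$
\Theta(R,\zeta)=\{\Delta+G:\ \|\Delta\|\le R,\ |G|_{\rm op}\le\zeta\}.
$$

The next lemma shows that, on this set, flatness at an input has a certificate whose length does not depend on the width.

**Lemma A.2.** *Let $R\ge1$ and $0<\kappa\le1/8$ satisfy $8\kappa R\sqrt{L+2}\le\rho$. Let $\zeta=\kappa^3R/6$, $m\ge72\kappa^{-6}$ and $\gamma\in\mathbb R$. There is a family $\mathcal C$ of subsets of $\{0,1\}^d$, with $\log|\mathcal C|\le(dL/\kappa)^C$, such that for every $\theta\in\Theta(R,\zeta)$ some $A\in\mathcal C$ satisfies*

$$
\{x:\ y(x)f_{\theta'}(x)\ge\gamma\text{ whenever }\|\theta'-\theta\|\le\rho\}\ \subseteq\ A\ \subseteq\ \{x:\ y(x)f_\theta(x)\ge\gamma\}.
$$

*Proof.* **Step 1: a low-dimensional system.** Write $\theta=\Delta+G$. Each weight touches at most two of the $m$ hidden coordinates. Hence there is a coordinate, with basis vector $e_*$, such that the entries of $\Delta$ that read or write it have total squared norm at most $2R^2/m\le\zeta^2$. Set these entries to zero, and then discard the singular values at most $\zeta$ in every layer. With $k=\lceil R^2/\zeta^2\rceil$ we obtain

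$$
W_\ell=U_\ell V_\ell+E_\ell,\qquad\|V_\ell\|_F\le R,\qquad\|E_\ell\|_{\rm op}\le3\zeta .
$$

Each $U_\ell$ has $k$ columns, of which the nonzero ones are orthonormal, and we take $U_{L+1}=(1,0,\dots,0)$. Moreover, $U_\ell^\top e_*=0$ for $\ell\le L$ and $V_\ell e_*=0$ for $\ell\ge1$.

For $c_0,\dots,c_{L+1}\in\mathbb R^k$, put $z_\ell=(u_0,c_0,\dots,c_{\ell-1})$ and define

$$
\Phi_0(z_0)=V_0(u_0)_+,\qquad\Phi_\ell(z_\ell)=V_\ell\Big(\sum_{j<\ell}U_jc_j\Big)_+\quad(\ell\ge1).
$$

Note that $(u_0)_+=u_0$ on the cube. Define the scales

$$
s_0=\|u_0\|,\qquad s_{\ell+1}=(1+\kappa R)s_\ell+\|c_\ell\| ,
$$

so that $\|z_\ell\|\le s_\ell$. Call $(c_\ell)$ an *$\eta$-orbit* of $\Phi$ at $x$ if $\|c_\ell-\Phi_\ell(z_\ell)\|\le\eta s_\ell$ for all $\ell$. Its *output* is the first coordinate of $c_{L+1}$. Let $\varepsilon=\kappa^2R$.

**Step 2: $f_\theta(x)$ is the output of an $\varepsilon$-orbit.** Take $c_\ell=V_\ell u_\ell$ along the forward pass of $\theta$, and add $E_{L+1}u_{L+1}$ to the first coordinate of $c_{L+1}$. The output is then $f_\theta(x)$. Since $3\zeta\le\kappa R$, induction gives $\|u_\ell\|\le s_\ell$:

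$$
\|u_{\ell+1}\|\le\|h_\ell\|\le\sum_{j\le\ell}(\|c_j\|+3\zeta s_j)\le\sum_{j\le\ell}(s_{j+1}-s_j)\le s_{\ell+1}.
$$

Telescoping also gives $\sum_{j<\ell}s_j\le s_\ell/(\kappa R)$. Therefore

$$
\|c_\ell-\Phi_\ell(z_\ell)\|\le R\Big\|\sum_{j<\ell}E_ju_j\Big\|+3\zeta s_\ell\le(3\zeta/\kappa+3\zeta)s_\ell\le\varepsilon s_\ell .
$$

**Step 3: the output of every $3\varepsilon$-orbit is $f_{\theta'}(x)$ for some $\|\theta'-\theta\|\le\rho$.** Let $\nu_\ell=c_\ell-\Phi_\ell(z_\ell)$. We prescribe a forward pass that stores the scale in the spare coordinate:

$$
h'_{-1}=0,\qquad h'_\ell=\sum_{j\le\ell}U_jc_j+\kappa s_{\ell+1}e_*\quad(0\le\ell\le L),\qquad u'_0=u_0,\qquad u'_{\ell+1}=(h'_\ell)_+ .
$$

By the choice of $e_*$, we have $V_\ell u'_\ell=\Phi_\ell(z_\ell)$ and $\|u'_\ell\|\ge\kappa s_\ell$. Consequently $\|\nu_\ell\|\le3\kappa R\|u'_\ell\|$ and $\|c_\ell\|\le2R\|u'_\ell\|$.

For $1\le\ell\le L$, the discrepancy between this pass and the action of $W_\ell$ is

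$$
r_\ell:=h'_\ell-h'_{\ell-1}-W_\ell u'_\ell=U_\ell\nu_\ell-E_\ell u'_\ell+\kappa\big(\kappa Rs_\ell+\|c_\ell\|\big)e_* .
$$

Its norm is at most $(3+1+1+2)\kappa R\|u'_\ell\|$. For $\ell=0$ there is one more term, $\kappa s_0e_*$, of norm at most $\kappa R\|u'_0\|$. For the readout put

$$
r_{L+1}=U_{L+1}c_{L+1}-W_{L+1}u'_{L+1}=U_{L+1}\nu_{L+1}-E_{L+1}u'_{L+1}.
$$

In all cases $\|r_\ell\|\le8\kappa R\|u'_\ell\|$. The weights $W'_\ell=W_\ell+r_\ell (u'_\ell)^\top/\|u'_\ell\|^2$ produce the prescribed pass and output, and $\|\theta'-\theta\|\le8\kappa R\sqrt{L+2}\le\rho$.

**Step 4: covering.** Let $D=d+1+(L+1)k$, which bounds the dimension of $z_\ell$. Each coordinate of $\Phi_\ell$ has the form $\sum_iv_i\langle a_i,z\rangle_+$, and Cauchy–Schwarz gives $\sum_i|v_i|\|a_i\|\le R\sqrt D$. It therefore equals $R\sqrt D\,\mathbb E[\pm\langle b,z\rangle_+]$ for some random pair consisting of a sign and a vector $b$ in the unit ball.

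As in [24], replace this expectation by an average of $N$ independent samples. By symmetrization and the contraction inequality [22], the expected uniform error on $\|z\|\le1$ is at most $4R\sqrt{D/N}$. Fix samples that achieve this bound. Move each $b$ to a fixed $N^{-1/2}$-net of the unit ball, of size at most $(3\sqrt N)^D$. This adds at most $R\sqrt{D/N}$ to the error.

Take $N=\lceil25Dk/\kappa^4\rceil$. By homogeneity, the resulting system $\hat\Phi$ satisfies $\|\hat\Phi_\ell(z)-\Phi_\ell(z)\|\le\varepsilon\|z\|$ for all $z$. It belongs to a fixed list, the logarithm of whose size is at most

$$
(L+2)kN\log\big(2(3\sqrt N)^D\big)\le(dL/\kappa)^C.
$$

For each $\hat\Phi$ on the list, let $A$ be the set of $x$ at which every $2\varepsilon$-orbit of $\hat\Phi$ has $y(x)\cdot\text{output}\ge\gamma$. These sets form $\mathcal C$. Every $2\varepsilon$-orbit of $\hat\Phi$ is a $3\varepsilon$-orbit of $\Phi$, so Step 3 gives the first inclusion. Every $\varepsilon$-orbit of $\Phi$ is a $2\varepsilon$-orbit of $\hat\Phi$, so Step 2 gives the second. ∎

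**Proof of Theorem 3.1 and Theorem 3.6(1).** Let $\mathbb Q^*$ be the law of $\theta^*+G$, where $\theta^*$ is given by Lemma A.1 and $G\sim\mathbb P$. Then $KL(\mathbb Q^*,\mathbb P)\le F/2$. Put $\omega=|G|_{\rm op}$.

If $\omega\le\rho$, Lemma A.1 gives $\mathcal L^\rho_{\mathcal S}(\theta^*+G)\le e^{-B^2}$. In all cases,

$$
\mathcal L^\rho_{\mathcal S}(\theta^*+G)\le1+\sqrt{d+1}\,(1+B^9\rho+\rho+\omega)^{L+2}\le\exp(3B^2+2B\omega/\rho).
$$

Since $\rho\ge4\sigma_{\max}$, (F1) and (F2) give $\Pr(\omega>i\rho)\le(L+2)e^{-mi^2}$ for $i\ge1$. Summing over the events $i\rho<\omega\le(i+1)\rho$ yields

$$
\mathbb E_{\mathbb Q^*}\mathcal L^\rho_{\mathcal S}\le2e^{-B^2}.\tag{2}
$$

As $n\le e^B$, the objective (1) is at most $F$ at $\mathbb Q^*$. Hence every variational solution $\mathbb Q$, including $\mathbb Q^{SA}_{\mathcal S}$, satisfies

$$
\mathbb E_{\mathbb Q}\mathcal L^\rho_{\mathcal S}\le n^{-3},\qquad KL(\mathbb Q,\mathbb P)\le F .
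$$

Define $\gamma$ by $\psi(\gamma)=1/n$. By Markov's inequality, $\mathcal L^\rho_{\mathcal S}(\theta)\le n^{-2}$ with $\mathbb Q$-probability at least $1-1/n$. In that case $y(x_i)f_{\theta'}(x_i)\ge\gamma$ for every $i$ and every $\|\theta'-\theta\|\le\rho$.

Let $R=B^{11}\rho$. Since $\mathbb P(|\theta|_{\rm op}\le4\sigma_{\max})\ge1/2$, (F1) gives

$$
\mathbb P\big(\Theta(R,4\sigma_{\max})^c\big)\le e^{-mR^2/(2\sigma_{\max}^2)}\le e^{-B^2F/2}.
$$

By (F4), this event has $\mathbb Q$-probability at most $4/B^2$.

Apply Lemma A.2 with $\kappa=1/(8B^{12})$. Its hypotheses hold, and $\zeta=\rho B^{-25}/3072\ge4\sigma_{\max}$. Outside the two exceptional events, some $A\in\mathcal C$ contains all training inputs, and $\theta$ has margin at least $\gamma$ on $A$. On $A$, the probability of the wrong label is at most $\psi(\gamma)=1/n$.

A fixed set with $\mu(A^c)>a$ contains the training inputs with probability at most $e^{-na}$. By a union bound and integration, the largest $\mu(A^c)$ among the members of $\mathcal C$ that contain them has expectation at most $(1+\log|\mathcal C|)/n$. Altogether,

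$$
\mathbb E\operatorname{err}(\mathbb Q)\le\frac4{B^2}+\frac{3+\log|\mathcal C|}{n}\le\frac1B ,
$$

since $\log|\mathcal C|$ is at most a fixed power of $B$. ∎

### A.2 Proofs for the Standard Posterior

In this subsection and the next, the configuration is $M$-admissible. In particular $m\ge\max\{n+2,d+1\}$ and $1/\tau\le M$. We first bound the prior mass of networks of large effective depth.

**Lemma A.3.** *For each $t\ge\log M$ there is an event $\mathcal G_t$, with $\mathbb P(\mathcal G_t^c)\le\exp(-3mt^2/(4\tau^2))$, on which for all $x$, $\ell$ and $K$,*

$$
|\theta|_{\rm op}\le M^3t,\qquad\|u_\ell\|\le2e^{60t},\qquad|f_\theta(x)-f^{(K)}_\theta(x)|\le2^{-K}e^{64t}.
$$

*Proof.* Fix $x$. Let $X_\ell$ be the matrix with columns $2^k(h^{(k)}_\ell-h^{(k-1)}_\ell)$ for $0\le k\le L$. Its column $0$ is always $h_0$, which is nonzero almost surely, and $\|X_0\|_F=\|h_0\|$.

By definition, $X_\ell=X_{\ell-1}+W_\ell Y_{\ell-1}$, where column $0$ of $Y_{\ell-1}$ vanishes and column $k\ge1$ is

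$$
2^k\big[(h^{(k-1)}_{\ell-1})_+-(h^{(k-2)}_{\ell-1})_+\big].
$$

Both $X_{\ell-1}$ and $Y_{\ell-1}$ depend only on the earlier layers, and $\|Y_{\ell-1}\|_F\le2\|X_{\ell-1}\|_F$. Expanding the square gives

$$
\log\frac{\|X_\ell\|_F}{\|X_{\ell-1}\|_F}\le N_\ell+2\|W_\ell\|_{\rm op}^2,\qquad N_\ell=\frac{\langle W_\ell,X_{\ell-1}Y_{\ell-1}^\top\rangle}{\|X_{\ell-1}\|_F^2}.\tag{3}
$$

Given the earlier layers, $N_\ell$ is a centered Gaussian of variance at most $4\sigma^2/m$. The maximal inequality for the exponential supermartingale shows that all partial sums of the $N_\ell$ are at most $3t$, except with probability $e^{-9mt^2/(8\tau^2)}$.

The function $\Omega=(\sum_{\ell=1}^L\|W_\ell\|_{\rm op}^2)^{1/2}$ is $1$-Lipschitz, and (F1) and (F2) give $\mathbb E\Omega\le3\tau\le3$. By (F1), each of the bounds

$$
\Omega\le3+2t/\sqrt L,\qquad\|W_0\|_{\rm op}\le\sigma_{\rm in}(2+2t/\tau),\qquad\|W_{L+1}\|_{\rm op}\le\sigma_{\rm out}(2+2t/\tau)
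$$

fails with probability at most $e^{-2mt^2/\tau^2}$. Let $\mathcal G_t$ be the event that these three bounds hold and that the partial sums are at most $3t$ for all $2^d$ inputs. Its complement has probability at most $(2^d+3)e^{-mt^2/\tau^2}$, which gives the stated bound because $d<m$.

On $\mathcal G_t$ we have $|\theta|_{\rm op}\le M^3t$ and $\|h_0\|\le e^{5t}$. If $t\le L$, then $\Omega^2\le26t$, and (3) gives $\log(\|X_\ell\|_F/\|h_0\|)\le55t$. If $t>L$, the same logarithm is at most $\sum_j\log(1+2\|W_j\|_{\rm op})\le2\sqrt L\,\Omega\le10t$. So $\|X_\ell\|_F\le e^{60t}$ in both cases.

Summing the differences over $k$ gives $\|h_\ell\|\le2e^{60t}$ and $\|h_L-h_L^{(K)}\|\le2^{-K}e^{60t}$. The readout has norm at most $e^{4t}$, which completes the proof. ∎

Next we construct the amplified lookup table. Put $T=10\log_2M$ and

$$
(q,\beta)=\begin{cases}(1+T/L,\ 1)&\text{if }L\ge T,\\ (1,\ M^{10})&\text{if }L<T,\end{cases}\qquad t_0=T+\beta .
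$$

Since $1+a\ge2^a$ on $[0,1]$, we have $M^{10}/2\le\beta q^{L-1}\le M^{15}$.

Reserve one *detector* coordinate for each distinct training input, and two *accumulator* coordinates $+$ and $-$. The *designated rows* are the detector rows of $W_0$, the accumulator rows of $W_0,\dots,W_L$, and the readout. Define $\theta^\circ$ as follows, with all other weights equal to zero.

- In layer $0$, detector $i$ computes the affine function $\alpha(1-\|x-x_i\|_1)$ on the cube, where $\alpha=\sigma_{\rm in}/(2d\sqrt n)$. After the ReLU, this equals $\alpha\mathbf 1\{x=x_i\}$.
- In layer $1$, accumulator $\pm$ adds $(nL)^{-1/2}$ times the sum of the detector activations with label $\pm$.
- In layers $2,\dots,L$, each accumulator adds $q-1$ times its own activation.
- The readout is $\beta\sigma_{\rm out}$ times the activation of $+$ minus that of $-$.

For any $\theta$ and any training input, consider the ratios $|\langle w-a,u_\ell\rangle|/b_\ell$. Here $w$ ranges over the designated rows of $\theta$, $\ell$ is the layer of $w$, $a$ is the corresponding row of $\theta^\circ$, and $u_\ell$ comes from the forward pass of $\theta$. The normalizations are $b_0=1$, $b_\ell=q^{\ell-1}$ for $1\le\ell\le L$, and $b_{L+1}=\sigma_{\rm out}q^{L-1}$. Let $z$ be the largest ratio, and put

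$$
\eta=16d(nL)^{3/2}z/\sigma_{\rm in}.
$$

**Lemma A.4.** *We have $\sum_\ell m\|W^\circ_\ell\|_F^2/(2\sigma_\ell^2)\le mt_0^2/\tau^2$. Moreover, there is $\Gamma\in[M^5,M^{17}]$ such that $y(x_i)f_\theta(x_i)\ge\Gamma(1-\eta)$ for every $\theta$ and every training input $x_i$.*

*Proof.* Each detector row has norm at most $2d\alpha$, so $\|W_0^\circ\|_F\le\sigma_{\rm in}$. Also $\|W_1^\circ\|_F^2\le1/L$, $\|W_\ell^\circ\|_F^2\le2T^2/L^2$ for $2\le\ell\le L$, and $\|W^\circ_{L+1}\|_F^2=2\beta^2\sigma_{\rm out}^2$. The sum is therefore at most $m(1+T^2+\beta^2)/\tau^2\le mt_0^2/\tau^2$.

On each training input, $\theta^\circ$ has margin

$$
\Gamma=\frac{\beta q^{L-1}\sigma_{\rm in}\sigma_{\rm out}}{2dn\sqrt L}\in[M^5,M^{17}].
$$

Compare the forward passes of $\theta$ and $\theta^\circ$. After layer $0$, each reserved coordinate differs by at most $z$. After layer $1$, each accumulator differs by at most $2z+\sqrt{n/L}\,z\le3\sqrt n\,z$. Layer $\ell\ge2$ multiplies this error by at most $q$ and adds at most $zq^{\ell-1}$. So the error after layer $L$ is at most $(3\sqrt n+L-1)zq^{L-1}$. The outputs therefore differ by at most $8\sqrt nLz\,\beta\sigma_{\rm out}q^{L-1}=\Gamma\eta$. ∎

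**Proof of Theorem 3.2.** Let $t=4000t_0$ and $\epsilon=e^{-70t}$. Let $\Pi_\ell$ be the orthogonal projection onto the span of $u_\ell(x_1),\dots,u_\ell(x_n)$. It depends only on the layers before $\ell$. Let $\mathcal E$ be the event that $\|\Pi_\ell(w-a)\|\le\epsilon$ for every designated row.

Given the earlier layers, the rows of $W_\ell$ are independent. A standard Gaussian lies in $[-s,s]$ with probability at least $s/3$ when $s\le1$. Apply this to each coordinate of $\Pi_\ell w$ in an orthonormal basis, and then use (F3). Each designated row satisfies its constraint with conditional probability at least

$$
\exp\big(-m\|a\|^2/(2\sigma_\ell^2)\big)\,\big(\epsilon/(3M)\big)^{\operatorname{rank}\Pi_\ell}.
$$

The rank is at most $d+1$ in layer $0$ and at most $n$ elsewhere. Over all designated rows, these bounds sum to at most

$$
(n+2)(d+1)+(2L+1)n\le6n(d+L)\le6m.
$$

Since $\epsilon/(3M)\ge e^{-72t}$, Lemma A.4 yields

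$$
\mathbb P(\mathcal E)\ge\exp\big(-mt_0^2/\tau^2-432mt\big)\ge\exp\big(-mt^2/(4\tau^2)\big).
$$

On $\mathcal E\cap\mathcal G_t$, every training input has $z\le2M\epsilon e^{60t}$, and hence $\eta\le32M^6e^{-10t}\le1/2$. All training margins are then at least $M^5/2$, so $\lambda\mathcal L_{\mathcal S}\le1$. By Lemma A.3, $\mathbb P(\mathcal E\cap\mathcal G_t)\ge\mathbb P(\mathcal E)/2$. Since the loss is nonnegative,

$$
\mathbb Q_{\mathcal S}(\mathcal G_t^c)\le\frac{\mathbb P(\mathcal G_t^c)}{e^{-1}\,\mathbb P(\mathcal E\cap\mathcal G_t)}\le2e\exp\big(-mt^2/(2\tau^2)\big)\le M^{-m}.
$$

On $\mathcal G_t$ the weights are at most $M^3t\le M^C$ in magnitude. If $L\ge T$, then $t=O(\log M)$, so $2^{-K}e^{64t}\le2^{-K/2}$ for $K\ge C\log M$. If $L<T$, then $f^{(K)}_\theta=f_\theta$ for such $K$. ∎

### A.3 Technicalities of the Baselines

**Proof of the collapse in Theorem 3.6(2).** We first show that the lookup table survives Gaussian noise. Let $\theta=\theta^\circ+G$, where $G$ has independent centered Gaussian entries with a common variance of at most $2\sigma_\ell^2/m$ in layer $\ell$. Fix a training input, and let $r=30\log M\le m/4$.

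Let $1\le\ell\le L$, and condition on the earlier layers. Put $b=(1+\|W_\ell^\circ\|_{\rm op})\|h_{\ell-1}\|$. Then $h_\ell=b(v+sZ)$, where $\|v\|\le1$, $s^2\le2\sigma^2/m$ and $Z\sim\mathcal N(0,I_m)$. Since $rs^2\le1/2$,

$$
\mathbb E\|v+sZ\|^r\le\mathbb E\,e^{rs\langle v,Z\rangle+rs^2\|Z\|^2/2}
=(1-rs^2)^{-m/2}\exp\frac{r^2s^2\|v\|^2}{2(1-rs^2)}\le e^{3r\sigma^2}.
$$

We also have $(\mathbb E\|h_0\|^r)^{1/r}\le C\sigma_{\rm in}\sqrt d$ and $\|W_1^\circ\|_{\rm op}\le1$. Iterating, and using $L\sigma^2\le1$, gives

$$
(\mathbb E\|h_\ell\|^r)^{1/r}\le C\sigma_{\rm in}\sqrt d\;q^{\max\{\ell-1,0\}}.
$$

Each row of $G_\ell$ is independent of $u_\ell$. Therefore each ratio in the definition of $z$ has $L^r$-norm at most $C\sigma_{\rm in}\sqrt{dr/m}$. There are at most $M^2$ ratios and $M^{2/r}\le2$, so the assumption on $m$ gives

$$
(\mathbb E\eta^r)^{1/r}\le C(ndL)^{3/2}\sqrt{r/m}\le1/6 .
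$$

By separating the cases $\eta\le1/2$ and $\eta>1/2$, we see that $\psi(\Gamma(1-\eta))\le e^{-\Gamma/2}+(1+\Gamma)(2\eta)^r$. Lemma A.4 now yields

$$
\mathbb E\,\mathcal L_{\mathcal S}(\theta^\circ+G)\le e^{-\Gamma/2}+2M^{17}3^{-r}\le1/M.\tag{4}
$$

Let $\mathbb Q^\circ$ be the prior translated by $\theta^\circ$. By Lemma A.4, $KL(\mathbb Q^\circ,\mathbb P)\le mt_0^2/\tau^2$. Inequality (4) applies to a draw from $\mathbb Q^\circ$ both with and without the extra noise $\xi$. Put $H=1+mt_0^2/\tau^2$, and recall that $\lambda\le M$. Each of the three distributions has $KL(\mathbb Q,\mathbb P)\le H$:

- A variational solution has objective at most that of $\mathbb Q^\circ$, which is at most $H$.
- By the Gibbs variational principle, the normalizing constant of $q^{\rm avg}$ is at least $e^{-H}$. Hence $q^{\rm avg}\le e^Hp$.
- By Jensen's inequality, the normalizing constant of $q^{\rm ent}$ is at least that of $q^{\rm avg}$. Hence $q^{\rm ent}\le e^Hp$.

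With $t=4000t_0$, Lemma A.3 and (F4) give $\mathbb Q(\mathcal G_t^c)\le0.001$. We conclude as in the proof of Theorem 3.2. ∎

### A.4 Proofs of the Separation

**Proof of Theorem 3.3 and of the rest of Theorem 3.6(2).** Let $\theta$ satisfy the conclusion of Theorem 3.2. Choose $K=O(\log M)$ so that $|f_\theta-f_\theta^{(K)}|\le M^{-2}$.

The function $f_\theta^{(K)}$ is computed in $K+2$ stages. Each stage consists of ReLUs and a linear map whose dimensions and coefficients are $M^{O(1)}$. Values and rounding errors therefore grow by a total factor of at most $M^{O(K)}$. Fixed-point arithmetic with $O(\log^2M)$ bits gives an approximation $\tilde f$ with $|\tilde f-f_\theta|\le2M^{-2}$ on the cube.

Multiplication by a hard-wired constant is a sum of shifted copies. A sum of $M^{O(1)}$ integers with $O(\log^2M)$ bits has a Boolean circuit of size $M^{O(1)}$ and depth $O(\log M)$, as does a majority of $M^{O(1)}$ bits [25]. Hence, for every real $a$, the function $\mathbf 1\{\tilde f>a\}$ has a Boolean circuit of size $M^{C_1}$ and depth $C_1\log^2M$, where $C_1$ is absolute. Let $\mathcal H$ be the class of functions with such circuits.

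Let $\mathbb Q$ be any of the distributions under consideration. Draw $\theta\sim\mathbb Q$ and an independent standard logistic variable $a$. Let $h=\mathbf 1\{\tilde f>a\}$, or $h=0$ if the conclusion of Theorem 3.2 fails. This random member of $\mathcal H$ satisfies

$$
\big|\Pr(h(x)=g(x))-\bar p_{\mathbb Q}(x)\big|\le\delta/2\qquad\text{for all }x.\tag{5}
$$

We now use the standard minimax and majority argument [26]. Suppose that a random function agrees with $g$ with probability at least $\frac12+\frac1{2M}$ at each point of some set. By Hoeffding's inequality and $d\le M$, some majority of at most $M^4$ of its realizations agrees with $g$ on the whole set.

Let $\mathcal H'\supseteq\mathcal H$ consist of the majorities of at most $M^4$ members of $\mathcal H$. No random member of $\mathcal H'$ can agree with $g$ with probability at least $\frac12+\frac1{2M}$ at every input. Otherwise one more majority would compute $g$ in size $M^C$ and depth $C\log^2M$. By the minimax theorem, there is therefore a distribution $\mu$ under which every member of $\mathcal H'$ has accuracy at most $\frac12+\frac1{2M}$. It depends only on $g$ and $M$.

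Together with (5), this gives $\mathbb E_\mu\bar p_{\mathbb Q}\le\frac12+\delta$, which is the first claim. On the set $\{\bar p_{\mathbb Q}\ge\frac12+\delta\}$, the random function $h$ is correct with probability at least $\frac12+\frac1{2M}$. So some member of $\mathcal H'$ is correct on this whole set, which proves the second claim. ∎

**Proof of Corollary 3.4.** For the first part, choose an integer $c_0\ge1$ such that $g_d$ has a Boolean circuit with at most $d^{c_0}$ gates. Apply Theorem 3.1 with $B=L=d^{c_0}$, $\rho=B^{26}$ and $n=\lceil B^C\rceil$.

For the second part, put $M=d^k$. Since the family is outside nonuniform $\mathsf{NC}^2$, infinitely many $g_d$ satisfy the hypothesis of Theorem 3.3.

For the last assertion, fix a polynomial width and take $k$ large enough that $m$ and the parameters of the first part lie in the admissible ranges. The only remaining condition for admissibility is $n(d+L)\le m$. ∎

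**Proof of Proposition 3.5.** For the first part, use $\mathcal L_{\mathcal S}\le\mathcal L_{\mathcal S}^\rho$ and (2). Comparison with $\mathbb Q^*$ shows that the objective of $\mathbb Q_{\mathcal S}$ is at most $F$. Hence $\mathbb E_{\mathbb Q_{\mathcal S}}\mathcal L_{\mathcal S}\le1/B$ and $KL(\mathbb Q_{\mathcal S},\mathbb P)\le F$. The probability of the wrong label lies in $[0,1]$ and is at most the cross-entropy loss. For a loss in $[0,1]$, the expected generalization gap is at most $\sqrt{\mathbb E\,KL(\mathbb Q_{\mathcal S},\mathbb P)/(2n)}$ [27]. This gives the claim.

For the second part, take $\theta^*$ and $F$ with $\rho=1$, so that $\lambda=n^3F$. The objective of $\mathbb Q_{\mathcal S}$ is again at most $F$. As in the proof of Theorem 3.1, with probability at least $1-1/n-4/B^2$ a draw $\theta$ lies in $\Theta(B^{11},4\sigma)$ and has all training margins at least $\gamma$, where $\psi(\gamma)=1/n$.

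On the unit ball around such a $\theta$, all operator norms are at most $B^{12}$. There the output is $B^{O(L)}$-Lipschitz in the weights. So the training margins remain at least $\gamma-1$ on a ball of radius $B^{-O(L)}$. Apply Lemma A.2 with this radius, margin $\gamma-1$, $R=B^{11}$ and $\kappa=B^{-O(L)}$. For large $C$, its width condition holds and $4\sigma\le\zeta$. The counting argument in the proof of Theorem 3.1 then bounds the expected error by $4/B^2+B^{O(L)}/n\le1/B$. ∎
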